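# A SHORT PROOF OF IDENTIFIABILITY FOR A MIXTURE OF TWO PRODUCT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Consider a mixture, with positive weights, of two $k$-variate distributions whose coordinates are independent. Hall and Zhou proved that if $k\ge3$, and no bivariate marginal of the mixture factorizes, then the weights and the two distributions are determined up to order. We derive this theorem by computing one expectation in two ways. The proof uses no matrices, polynomial equations, discretization or induction, and quotes no other result. It needs only that the two distributions differ in three coordinates. Under that condition the same computation gives an explicit Lipschitz bound for the inverse problem. For continuous distributions, unequal weights and a continuous, strictly positive weight function, the bound yields strong consistency of Hall and Zhou's estimators, and root-$n$ consistency when the supports are also compact.

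## 1. Introduction and summary

Suppose that $k$ diagnostic tests are given to patients whose disease status is never observed. If the results are independent among the healthy, and also among the ill, then their joint distribution function is

$$F(x)=\pi\prod_{j=1}^kA_j(x_j)+(1-\pi)\prod_{j=1}^kB_j(x_j),\tag{1.1}$$

where $0<\pi<1$ and the $A_j$'s and $B_j$'s are univariate distribution functions. Before anything can be estimated one must know whether $F$ determines these quantities. The main result of Hall and Zhou (2003), their Theorem 4.3, is that it does, up to the order of the two terms, provided $k\ge3$ and no two coordinates are independent under $F$. No parametric assumption is involved.

The purpose of this paper is to give a simpler proof. Two competing representations of $F$ involve four product distributions in all. A product of three functions of different coordinates has mean zero under a product distribution as soon as one of its factors does. With three coordinates we can therefore remove three of the four distributions at once. The term that remains must vanish, and the theorem can be read off from its factors.

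Assumptions are set out in Section 2. The identifiability theorem and its complete proof are in Section 3.1, which needs only Section 2.1. Sections 3.2 and 3.3 state a quantitative version and its consequence for estimation, Hall and Zhou's Theorem 4.4. Those two results are proved in Section 4.

Several proofs of identifiability are available. Hall and Zhou describe all solutions of each bivariate subproblem, match three such families, and arrive at a quadratic equation whose roots correspond to the two orderings. Hall, Neeman, Pakyari and Elmore (2005) also proceed by algebraic inversion. Allman, Matias and Rhodes (2009) bin the coordinates and apply the theorem of Kruskal (1977) on three-way arrays; for shorter proofs of that theorem see Rhodes (2010), Lovitz and Petrov (2023) and Taveira Blomenhofer and Lovitz (2026). A further approach recovers the components from an eigenvalue problem [Anderson (1954), Kasahara and Shimotsu (2014), Bonhomme, Jochmans and Robin (2016)]. It requires one to select nonsingular matrices of probabilities or moments, separate the eigenvalues and fix the scale of the eigenvectors. These later methods extend to more than two components, which we do not consider.

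The closest work is that of Tahmasebi, Motahari and Maddah-Ali (2018), on finite state spaces. They attach a polynomial to a mixture of binary variables, and remove its terms by substituting parameter values from either representation. Up to sign, their polynomial is the mean of a product of shifted indicators, so the basic device used here is already theirs. Their proof is an induction on the number of components, with two cases, followed by a reduction of larger state spaces to binary ones. More generally, it is a familiar idea in the study of tensors to isolate one product from others by spending a separate factor on each; see Ha and Kye (2014) for related results on linear independence.

What we add is the observation that, for two components, a single simultaneous substitution is enough. If the thresholds in the indicators are left free, it gives an identity among entire distribution functions. There is then nothing to solve, and no discretized solutions to piece together.

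## 2. Assumptions and methodology

**2.1. Separated coordinates.** Hall and Zhou call $F$ *irreducible* if none of its bivariate marginals is the product of its univariate marginals. If $A_j=B_j$ then that function is a common factor of the two terms at (1.1), and the $j$th coordinate is independent of the others. Thus irreducibility implies $A_j\ne B_j$ for every $j$. We need only three such coordinates, which we number first:

$$k\ge3,\qquad 0<\pi<1,\qquad A_j\ne B_j\quad\text{for }j=1,2,3.\tag{2.1}$$

We shall compare $F$ with an arbitrary mixture of the same form,

$$H(x)=q\prod_{j=1}^kC_j(x_j)+(1-q)\prod_{j=1}^kD_j(x_j),\tag{2.2}$$

where $0\le q\le1$ and the $C_j$'s and $D_j$'s are any distribution functions.

**2.2. Minimum distance estimators.** We recall Hall and Zhou's estimators. The same letter will denote a distribution and its distribution function. Let $X^{(1)},\dots,X^{(n)}$ be a random sample from $F$, with empirical distribution $\widetilde F$. Write $x<y$ if $x_j<y_j$ for all $j$, and put $R_{xy}=\prod_j(x_j,y_j]$. Given a probability density $w$ on $\mathbb R^{2k}$, define

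$$d(G,H)^2=\iint_{x<y}\{G(R_{xy})-H(R_{xy})\}^2\,w(x,y)\,dx\,dy .$$

Let $\mathcal H_n$ be the class of mixtures (2.2) in which, for each $j$, both $C_j$ and $D_j$ are supported on $\{X^{(1)}_j,\dots,X^{(n)}_j\}$. The estimator $\widehat F$ is any minimizer of $d(\widetilde F,\cdot)$ over $\mathcal H_n$. One exists, since the criterion is a continuous function of a compact set of weights. We denote its constituents by $\hat\pi$, $\widehat A_j$ and $\widehat B_j$, ordering the two terms so that $\hat\pi\le\frac12$.

## 3. Theoretical properties

**3.1. Identifiability.**

**THEOREM 3.1.** *Assume (2.1). If $H=F$ then, up to the order of the two terms, $q=\pi$, and $C_j=A_j$ and $D_j=B_j$ for $1\le j\le k$.*

**PROOF.** Given any $i\ne j$, choose $l\in\{1,2,3\}$ different from both. For real $s,t,u$ put

$$Z=\{1(X_i\le s)-C_i(s)\}\,\{1(X_j\le t)-D_j(t)\}\,\{1(X_l\le u)-B_l(u)\}.$$

When $X$ has a product distribution, the mean of $Z$ is the product of the means of its three factors. It is therefore zero under each of $\prod C_r$, $\prod D_r$ and $\prod B_r$, and so

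$$E_FZ-E_HZ=\pi\,(A_i-C_i)(s)\,(A_j-D_j)(t)\,(A_l-B_l)(u).\tag{3.1}$$

The left side vanishes for all $s,t,u$, while $\pi>0$ and $A_l\neq B_l$. This gives (a) below, and exchanging the roles of $A$ and $B$ gives (b). Whenever $i\ne j$,

$$\text{(a)}\ \ C_i=A_i\ \text{ or }\ D_j=A_j;\qquad\qquad\text{(b)}\ \ C_i=B_i\ \text{ or }\ D_j=B_j.$$

Since $A_1\ne B_1$, we may order the terms of $F$ so that $C_1\ne B_1$. By (b), $D_j=B_j$ for all $j\ne1$. Hence $D_2\ne A_2$ and $D_3\ne A_3$, so by (a), $C_i=A_i$ for all $i$. Hence $C_2\ne B_2$, so by (b), $D_1=B_1$ as well. Equating the first marginals of $F$ and $H$ now gives $(\pi-q)(A_1-B_1)=0$, whence $q=\pi$. ∎

Since an irreducible mixture with $k\ge3$ satisfies (2.1), Theorem 3.1 contains Theorem 4.3 of Hall and Zhou. Densities, where they exist, are determined almost everywhere, and the convention $\pi<\frac12$ fixes the order of the terms.

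The proof treats discrete and continuous marginals alike. If the half-lines are replaced by measurable sets, it applies unchanged to coordinates with values in arbitrary measurable spaces. It also explains the condition $k\ge3$: there are three terms to remove, and each uses up one coordinate.

**3.2. Stability.** Identity (3.1) does not require $H=F$, and so it also controls approximate solutions. For a nonempty set $J$ of coordinates, let $F_J$ and $H_J$ be the corresponding marginal distribution functions. Let $\|\cdot\|$ denote either the supremum norm throughout, or the $L^2$ norm for the uniform distribution on $I^J$ throughout, where $I$ is a fixed compact interval of positive length. Put

$$\rho=\min(\pi,1-\pi),\qquad\delta=\min_{1\le j\le3}\|A_j-B_j\|,\qquad\varepsilon=\max_{1\le|J|\le3}\|F_J-H_J\|.$$

**THEOREM 3.2.** *Assume (2.1) and $\delta>0$. For every $H$ of the form (2.2), its two terms can be ordered so that*

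$$\max_{1\le j\le k}\max\big\{|q-\pi|,\ \|C_j-A_j\|,\ \|D_j-B_j\|\big\}\le\frac{28\,\varepsilon}{\rho\,\delta^3}.\tag{3.2}$$

For finite arrays, stability results of much wider scope were obtained by Bhaskara, Charikar and Vijayaraghavan (2014), through a robust form of Kruskal's theorem. Here the proof of Theorem 3.1 suffices, with "equal" read as "near" and "unequal" as "far."

**3.3. Properties of the estimators.**

**THEOREM 3.3.** *Assume (2.1), that $\pi<\frac12$, that each $A_j$ and $B_j$ is continuous, and that $w$ is continuous and strictly positive. Then with probability 1, $\hat\pi\to\pi$, and $\widehat F$, $\widehat A_j$, $\widehat B_j$ converge uniformly to $F$, $A_j$, $B_j$. If in addition each $A_j$ and $B_j$ is compactly supported, then for every $j$ and every compact $K\subset\mathbb R^k$,*

$$(\hat\pi-\pi)^2+\int_{\mathbb R}\big\{(\widehat A_j-A_j)^2+(\widehat B_j-B_j)^2\big\}+\int_K(\widehat F-F)^2=O_p(n^{-1}).\tag{3.3}$$

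This is Hall and Zhou's Theorem 4.4, with two points of interpretation made explicit. First, we take their assumption that $w$ has full support to mean $w>0$. Second, the $k$-variate integral is over a compact set. Over all of $\mathbb R^k$ it would be infinite, because for large $x_2,\dots,x_k$ the difference $\widehat F-F$ equals a step function of $x_1$ minus a continuous distribution function of $x_1$.

## 4. Technical arguments

**4.1. Proof of Theorem 3.2.** Both norms have the following two properties. A function bounded by 1 in absolute value has norm at most 1, and the norm of a product of functions of different variables is the product of their norms.

Multiply out $Z$. The nonrandom term cancels from $E_FZ-E_HZ$. This leaves seven terms, one for each nonempty $J\subseteq\{i,j,l\}$, each equal to $\pm(F_J-H_J)$ times distribution functions of the remaining variables. Thus the left side of (3.1) has norm at most $7\varepsilon$, and the same is true with $A$ and $B$ exchanged. Writing $\eta=14\varepsilon/(\rho\delta^2)$, we obtain for all $i\ne j$,

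$$\|C_i-A_i\|\,\|D_j-A_j\|\le\tfrac12\eta\delta,\qquad\|C_i-B_i\|\,\|D_j-B_j\|\le\tfrac12\eta\delta.\tag{4.1}$$

The right side of (3.2) is $2\eta/\delta$ and the left side is at most 1, so we may suppose $\eta\le\delta/2$. Call two functions *near* if their distance is at most $\eta$, and *far* if it is at least $\delta/2$. In either product at (4.1), if one pair is far then the other is near. Also, for $j\le3$, a function near one of $A_j,B_j$ is far from the other.

By the triangle inequality $C_1$ is far from at least one of $A_1,B_1$. Reordering the terms of $F$ changes neither $\rho$ nor $\delta$, and has the same effect on (3.2) as reordering those of $H$. So we may suppose that $C_1$ is far from $B_1$. Then $D_j$ is near $B_j$ for all $j\ne1$. Hence $D_2$ and $D_3$ are far from $A_2$ and $A_3$, respectively, so $C_i$ is near $A_i$ for all $i$. Hence $C_2$ is far from $B_2$, so $D_1$ is near $B_1$. All the distances in (3.2) are therefore at most $\eta\le2\eta/\delta$.

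Finally,

$$F_{\{1\}}-H_{\{1\}}=(\pi-q)(A_1-B_1)+q(A_1-C_1)+(1-q)(B_1-D_1),$$

which gives $\delta\,|\pi-q|\le\varepsilon+\eta\le2\eta$. ∎

**4.2. Proof of Theorem 3.3.**

*Step 1: the fitted mixture.* As in Hall and Zhou's argument, we compare $\widehat F$ with the estimator that would be used if the classes were known. Let $L_m$ be the indicator that $X^{(m)}$ came from the first term of (1.1), and let $\pi^*=n^{-1}\sum_mL_m$. Let $A_j^*$ and $B_j^*$ be the empirical marginals within the two classes. For an empty class, which receives weight zero, take any distributions on the observed values. The resulting mixture $F^*$ lies in $\mathcal H_n$, so

$$d(\widehat F,F)\le d(F^*,\widetilde F)+d(\widetilde F,F)\le d(F^*,F)+2\,d(\widetilde F,F)\equiv T_n.$$

For any rectangle $R=\prod_jR_j$,

$$|(F^*-F)(R)|\le|\pi^*-\pi|+\sum_{j=1}^k\big|\pi^*(A_j^*-A_j)(R_j)\big|+\sum_{j=1}^k\big|(1-\pi^*)(B_j^*-B_j)(R_j)\big|.$$

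Each quantity inside absolute values on the right is an average of $n$ independent, centered variables bounded by 1. For example, $\pi^*(A^*_j-A_j)(R_j)$ is the average of $L_m\{1(X^{(m)}_j\in R_j)-A_j(R_j)\}$. The same is true of $(\widetilde F-F)(R)$. Such an average has fourth moment at most $3n^{-2}$.

By the Cauchy–Schwarz inequality and Fubini's theorem it follows that $E(T_n^4)=O(n^{-2})$. Therefore $T_n=O_p(n^{-1/2})$. Moreover $\sum_nT_n^4<\infty$, and so $T_n\to0$, with probability 1.

*Step 2: strong consistency.* Fix a sample path on which $T_n\to0$. Since $w>0$, every subsequence has a further subsequence along which $\widehat F(R_{xy})\to F(R_{xy})$ for almost all $x<y$.

Fix $z\in\mathbb R^k$, and let $O$ be one of the $2^k$ open orthants with vertex $z$. Approximating $O$ from within by rectangles for which convergence holds, we find that $\liminf\widehat F(O)\ge F(O)$ along the further subsequence. The marginals of $F$ are continuous, so these $2^k$ lower bounds sum to 1. Now $\widehat F(z)$ is at least the mass of the lower orthant, and at most 1 minus the mass of the others. Hence $\widehat F(z)\to F(z)$ along the further subsequence, and therefore along the full sequence.

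By Pólya's theorem, pointwise convergence of distribution functions on $\mathbb R^k$ to a continuous distribution function is uniform. Letting coordinates tend to infinity shows that the marginals also converge uniformly. Now apply Theorem 3.2 with $H=\widehat F$ and the supremum norm, for which $\delta>0$ and $\varepsilon\to0$. Once the right side of (3.2) is less than $\frac12-\pi$, the ordering in that theorem must be the one with $\hat\pi\le\frac12$. This proves the first assertion.

*Step 3: rates.* Choose $I=[-M,M]$ so that $I^k$ contains both $K$ and the support of $F$. With probability 1, $\widehat F$ is also supported in $I^k$. Given a nonempty set $J$ of coordinates, consider those $(x,y)$ for which

$$x\in[-M-2,-M-1]^k,\qquad y_j\in I\ \text{ for }j\in J,\qquad y_j\in[M,M+1]\ \text{ for }j\notin J.$$

On this compact set $w\ge c$ for some $c>0$, and $(\widehat F-F)(R_{xy})=(\widehat F_J-F_J)(y_J)$. Consequently

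$$c\int_{I^J}(\widehat F_J-F_J)^2\le d(\widehat F,F)^2\le T_n^2=O_p(n^{-1}).$$

Taking $J=\{1,\dots,k\}$ bounds the last term at (3.3). Taking $|J|\le3$ shows that $\varepsilon=O_p(n^{-1/2})$ for the $L^2$ norm. For that norm $\delta>0$, since for $j\le3$ the continuous functions $A_j$ and $B_j$ are distinct but agree outside $I$.

Theorem 3.2 now bounds the other terms at (3.3), because $\widehat A_j-A_j$ and $\widehat B_j-B_j$ vanish outside $I$. As in Step 2, its ordering agrees with that of the estimator with probability tending to 1. ∎

## APPENDIX

**Irreducibility and condition (2.1).** For $i\ne j$, direct expansion gives

$$F_{\{i,j\}}-F_{\{i\}}F_{\{j\}}=\pi(1-\pi)(A_i-B_i)(A_j-B_j).$$

Thus $F$ is irreducible exactly when $A_j\ne B_j$ for all $j$. When $k=3$ this is condition (2.1), and when $k\ge4$ it is strictly stronger.

The Appendix of Hall and Zhou (2003) asserts that a mixture which is not irreducible must be the product of its marginals. That assertion, which is not used in their Theorem 4.3, is too strong. Independence of coordinates $i$ and $j$ forces $A_i=B_i$ *or* $A_j=B_j$, but not both. If an independent fourth coordinate is appended to an irreducible trivariate mixture, the result is neither irreducible nor a product of univariate distributions, and by Theorem 3.1 it is still identifiable. For finite state spaces, the sufficiency of three suitably separated coordinates is in Tahmasebi, Motahari and Maddah-Ali (2018).
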